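\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\title{Calibration on Sup-Norm Balls\\ dimension-free and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\cA{\mathcal{A}}\newcommand\cB{\mathcal{B}}\newcommand\cF{\mathcal{F}}\newcommand\cR{\mathcal{R}}
\newcommand\R{\mathbb{R}}\newcommand\Z{\mathbb{Z}}\renewcommand\P{\mathbb{P}}\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\Cal}{Cal}\DeclareMathOperator{\Err}{Err}
\newcommand\tot[1]{\Sigma_T\big[#1\big]}
\newcommand\qed{\hfill$\blacksquare$\bigskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\maketitle

\begin{abstract}
Using approachability, Perchet showed that forecasts of $K$ outcomes can be calibrated over all $\ell_\infty$-balls centered in the simplex at the rate $\sqrt{K\log n/n}$. We construct a strategy whose rate is the smaller of this quantity and $(\log n/n)^{2/5}$, so it is polynomial in $n$ however many outcomes there are. We also prove that no strategy beats $\min\{\sqrt{K/n},n^{-2/5}\}$. This determines the minimax rate for all $K$ and $n$, up to a logarithmic factor.

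If errors are measured in the $\ell_r$-norm with $r\geq2$, the optimal dimension-free exponent is $(2r-1)/(5r-2)$. If balls are replaced by arbitrary boxes, the optimal exponent for the supremum norm drops from $2/5$ to $1/3$.
\end{abstract}

\subsection*{Introduction}

A player repeatedly announces a probability distribution over $K$ outcomes, while Nature, who may be adversarial, picks the outcome. The forecasts are \textsl{calibrated} with respect to a set $F$ of distributions if forecasts and outcomes have nearly the same sum over the stages where the forecast lies in $F$. How fast this can be achieved depends on the family of sets that are tested.

\medskip

Foster \& Vohra~\cite{FV} proved that all sets can be tested at once. The rate obtained by Mannor \& Stoltz~\cite{MS} and Perchet~\cite{Per} is essentially $n^{-1/(K+1)}$, and Dagan et al.~\cite{Dag} improved the exponent for $K=2$. Large values of $K$ have been studied by Peng~\cite{Peng}, Fishelson, Golowich, Mohri \& Schneider~\cite{FGMS} and Fishelson \& Mohri~\cite{FM}. For the Euclidean norm, the last paper gives a dimension-free rate of order $1/\log n$. Tang~\cite{Tang} showed that this rate is optimal for outcomes in a Euclidean ball of high dimension.

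Smaller families allow much faster rates. Rakhlin, Sridharan \& Tewari~\cite{RST11} treated $\ell_1$-balls, and Foster, Rakhlin, Sridharan \& Tewari~\cite{FRST} treated general checking rules. Our starting point is Theorem~4.5 of Perchet~\cite{Per}. For the $\ell_\infty$-balls centered in the simplex, and errors measured in the supremum norm, it provides a horizon-free strategy whose expected score is at most
\begin{equation}\label{EQ:Perchet}
12\sqrt{\frac{2K}{n}\ln\Big(\frac{2n}{K}\Big)}.
\end{equation}
This guarantee is empty unless $n$ exceeds $K$. To our knowledge it has not been improved, except through the logarithmic rates above. The best lower bound we know of is of order $n^{-1/2}$, with no dependence on $K$; it follows from the work of Ji \& Gu~\cite{JG} on smooth calibration.

\medskip

We show that there are two regimes. Up to $K\approx n^{1/5}$, the factor $\sqrt K$ in \eqref{EQ:Perchet} is necessary. Beyond that point additional outcomes cost nothing, and the minimax rate stays at $n^{-2/5}$. Thus, up to logarithmic factors, accuracy $\varepsilon$ takes
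\[ \min\big\{K\varepsilon^{-2},\ \varepsilon^{-5/2}\big\}\quad\text{stages.}\]

\noindent\textbf{Objectives and structure of the paper.}

\noindent Section~\ref{SE:Model} defines the scores and states the results, Theorem~\ref{TH:Balls} for balls and Theorem~\ref{TH:Boxes} for boxes.

\medskip
Section~\ref{SE:Upper} constructs the strategy. An approachability strategy produces auxiliary forecasts, which are rounded before being announced. The first step combines known tools: Blackwell's method~\cite{Bla} driven by a potential as in~\cite{Per}, the minmax argument for calibration (see Hart~\cite{Hart}), and the hyperbolic cosine of Pinelis~\cite{Pin}. The analysis chains sequential covers, in the manner of~\cite{RST10,FRST}. The new ingredient is the rounding. It exploits the fact that the center of a ball has total mass one, so that a ball cannot move many of its faces very far.

\medskip
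Section~\ref{SE:Lower} proves the lower bounds. It uses early stopping, as in Qiao \& Valiant~\cite{QV} and Qiao \& Zheng~\cite{QZ}. The general plan is to force the forecasts to be nearly truthful and then to collect noise over many groups of stages. Collina, Lu, Noarov \& Roth~\cite{CLNR} follow such a plan for multicalibration, where groups are defined by contexts. There are no contexts here, so the groups have to be cut out by balls.

\medskip
Two elementary lemmas are proved in the Appendix.

\section{Calibration with respect to balls and boxes}\label{SE:Model}

\subsection{Scores and values}

Let $\Omega$ be a set of $K\geq2$ outcomes and $\Delta\subset\R^\Omega$ the simplex of distributions over $\Omega$. An outcome $i$ is identified with the unit vector $e_i$. We write $p(i)$ for a coordinate of $p$, and $p(I)=\sum_{i\in I}p(i)$. At stage $t$, the player and Nature simultaneously choose $p_t\in\Delta$ and $\omega_t\in\Omega$. Their strategies $\sigma$ and $\tau$ may use the past and private randomization.

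We consider two families of sets: the balls
\[ \cB=\Big\{B(c,\lambda)=\{p:\|p-c\|_\infty\leq\lambda\}\ ;\ c\in\Delta,\ \lambda>0\Big\},\]
and the larger family $\cR$ of all boxes, that is, of all products of intervals.

\begin{definition}
For a family $\cF$ and $r\in[2,\infty]$, the calibration score at stage $n$ and its minimax value are
\[ \Cal_n^r(\cF)=\sup_{F\in\cF}\frac1n\Big\|\sum_{t=1}^n\one\{p_t\in F\}(\omega_t-p_t)\Big\|_r,
\qquad v_n^r(\cF)=\inf_\sigma\sup_\tau\E_{\sigma,\tau}\big[\Cal_n^r(\cF)\big].\]
\end{definition}

The score bounded in \eqref{EQ:Perchet} is $\Cal_n^\infty(\cB)$. Throughout, $\log$ is in base two, and $x\lesssim y$ means $x\leq Cy$ for a universal constant $C$, independent of $K$, $n$ and $r$. We set
\[ a=1-\frac1r\in\Big[\frac12,1\Big],\qquad \beta_r=\frac{1+a}{3+2a}=\frac{2r-1}{5r-2},\]
so that $\beta_\infty=2/5$ and $\beta_2=3/8$, and
\[ \psi_n(\beta)=\min\bigg\{\sqrt{\frac{K\log n}{n}},\ \Big(\frac{\log n}{n}\Big)^{\beta}\bigg\}.\]

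\subsection{Minimax rates}

\begin{theorem}\label{TH:Balls}
Let $K\geq2$ and $r\in[2,\infty]$.
\begin{itemize}
\item[i)] The player has a strategy $\sigma$, independent of the horizon, such that against every $\tau$
\[ \E_{\sigma,\tau}\bigg[\sup_{n\geq2}\frac{\Cal_n^r(\cB)}{\psi_n(\beta_r)}\bigg]\lesssim1.\]
\item[ii)] For every $n\geq2$,
\[ v_n^\infty(\cB)\gtrsim\min\bigg\{\sqrt{\frac Kn},\ n^{-2/5}\bigg\}\quad\text{and}\quad
v_n^r(\cB)\gtrsim\min\bigg\{\sqrt{\frac Kn},\ \frac{n^{-\beta_r}}{\sqrt{\log n}}\bigg\}.\]
\end{itemize}
\end{theorem}

By point i), the rate $\psi_n(\beta_r)$ holds both in expectation and almost surely.

The proof of \eqref{EQ:Perchet} in~\cite{Per} only uses the fact that balls are boxes. The next result shows that no argument of this kind can reach the exponent $2/5$.

\begin{theorem}\label{TH:Boxes}
Let $K\geq2$.
\begin{itemize}
\item[i)] The player has a strategy $\sigma$, independent of the horizon, such that against every $\tau$, $\E_{\sigma,\tau}\big[\sup_{n\geq2}\Cal_n^\infty(\cR)/\psi_n(1/3)\big]\lesssim1$.
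\item[ii)] For every $n\geq2$, $v_n^\infty(\cR)\gtrsim\min\big\{\sqrt{K/n},\ n^{-1/3}\big\}$.
\end{itemize}
\end{theorem}

We leave the exact powers of $\log n$ open. The strategies are explicit, but they solve a large matrix game at each stage and we make no claim of computational efficiency.

\section{Using approachability to get dimension-free rates}\label{SE:Upper}

Until Section~\ref{SE:Doubling}, the horizon is a fixed power of two $N\geq2$. Let $M=32N^2$ and let $Q=\Delta\cap(M^{-1}\Z)^\Omega$. The player first draws an auxiliary forecast $q_t\in Q$. He then announces a forecast $p_t$ that is a deterministic function of $q_1,\dots,q_t$.

\subsection{Auxiliary forecasts}

A \textsl{rule} $\alpha$ maps each sequence $(q_1,\dots,q_t)$ in $Q$, with $t\leq N$, to an output $\alpha_t\in\{-1,0,1\}$. It has \textsl{budget} $N_\alpha$ if at most $N_\alpha$ of its outputs are nonzero along any sequence. We write $S_t^\alpha=\sum_{u\leq t}\alpha_u(\omega_u-q_u)$.

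\begin{proposition}\label{PR:Rules}
Consider finitely many rules $\alpha$, with budgets $N_\alpha$, and numbers $H_\alpha\geq1$ such that $\sum_\alpha e^{-H_\alpha}\leq1$. There are a strategy for choosing $q_t\in Q$ and a function $Z\geq0$ of the play such that, against every strategy of Nature, $\P(Z>u)\leq e^{-u}$ for all $u\geq 0$, and
\[ \|S_t^\alpha\|_2\leq12\sqrt{N_\alpha H_\alpha}\,\Big(1+\frac Z{H_\alpha}\Big)\qquad\text{for all $\alpha$ and all $t\leq N$.}\]
\end{proposition}
\textbf{Proof:} Since $\|S_t^\alpha\|_2\leq\sqrt2N_\alpha$, we may discard the rules with $N_\alpha\leq H_\alpha$. For the others, let $\eta_\alpha=\frac14\sqrt{H_\alpha/N_\alpha}\leq\frac14$.

The function $\phi(x)=\cosh\|x\|_2$ is smooth. The norm of its gradient and the operator norm of its Hessian are both at most $\phi(x)$, and $\phi(x+y)\leq e^{\|y\|_2}\phi(x)$. Hence, if $\|y\|_2\leq\sqrt2\eta$ and $\eta\leq1/4$, Taylor's formula gives
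\[ \phi(x+y)\leq(1+2\eta^2)\phi(x)+\langle\nabla\phi(x),y\rangle.\]
Let $n_t^\alpha$ be the number of nonzero outputs of $\alpha$ up to stage $t$, and define the potential
\[ W_t=\sum_\alpha e^{-H_\alpha}(1+2\eta_\alpha^2)^{-n_t^\alpha}\phi(\eta_\alpha S_t^\alpha).\]
Then $W_0\leq1$ and $W_t\leq W_{t-1}+\langle g_t(q_t),\omega_t-q_t\rangle$, where
\[ g_t(q)=\sum_\alpha e^{-H_\alpha}(1+2\eta_\alpha^2)^{-n_{t-1}^\alpha-1}\,\eta_\alpha\,\alpha(q_1,\dots,q_{t-1},q)\,\nabla\phi(\eta_\alpha S_{t-1}^\alpha)\]
satisfies $\|g_t(q)\|_2\leq W_{t-1}$.

Every $y\in\Delta$ is within Euclidean distance $M^{-1/2}\leq1/N$ of $Q$, because the empirical distribution of $M$ draws from $y$ has mean squared error at most $1/M$. By the minmax theorem, the matrix game on $Q\times\Omega$ with loss $\langle g_t(q),\omega-q\rangle$ therefore has value at most $W_{t-1}/N$. The player draws $q_t$ from an optimal mixed action of this game.

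With this choice $(1+1/N)^{-t}W_t$ is a nonnegative supermartingale. By the maximal inequality, $Z=(\ln\max_{t\leq N}W_t-1)^+$ satisfies $\P(Z>u)\leq e^{-u}$. Each term of $W_t$ is at most $e^{1+Z}$, so
\[ \eta_\alpha\|S_t^\alpha\|_2\leq\ln2+1+Z+H_\alpha+2\eta_\alpha^2N_\alpha\leq3H_\alpha+Z.\]
Dividing by $\eta_\alpha$ gives the result. \qed

\subsection{Rounding}\label{SE:Rounding}

The upper faces of $B(c,\lambda)$ are at heights $\lambda+c(i)$, and most $c(i)$ are small. We sort the coordinates into levels according to how much they have been used. At each stage we shift the largest coordinate of each level, in such a way that it seldom falls between $\lambda$ and $\lambda+c(i)$. Coordinates that are rarely used can afford larger shifts.

\subsubsection{The procedure}

Fix a power of two $D\geq 1$ and an integer $L\geq0$ such that
\begin{equation}\label{EQ:Param}
2^L\leq D<K\qquad\text{and}\qquad8^LD\leq N.
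\end{equation}
For $0\leq k\leq L$, set
\[ D_k=8^kD,\qquad m_k=\frac N{D_k},\qquad\varepsilon_k=2^{k-L},\qquad\gamma_k=\frac{\varepsilon_k}{32N}.\]
Each $m_k$ is an integer, each $\gamma_k$ is a multiple of $1/M$, and $\varepsilon_k/m_k=4D_{k+1}\gamma_k$ for $k<L$.

The player keeps \textsl{load} vectors $w_0,\dots,w_L\in\R_+^\Omega$. They start at zero and only increase, and the total mass of each grows by at most $2$ per stage. At any time they define the sets
\[ \Omega_k=\big\{i\in\Omega:\ w_j(i)<m_j\ \text{for all }j\leq k\big\}.\]
These sets shrink over time, $\Omega_0\supset\dots\supset\Omega_L$, and at all times
\begin{equation}\label{EQ:Few}
|\Omega\setminus\Omega_k|\leq\sum_{j\leq k}\frac{2N}{m_j}\leq4D_k.
\end{equation}
For $k<L$, the coordinates that leave $\Omega_{k+1}$ receive, in their order of departure, distinct \textsl{ranks} $\nu_k(i)\in\{0,\dots,4D_{k+1}-1\}$. All ties and free choices are settled by a fixed order on $\Omega$. During a stage, $\Omega_k$ denotes the set as it stands at the beginning of that stage.

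Given $q=q_t$, the forecast $p=p_t$ is computed in four steps.

\begin{itemize}
\item[1)] \textsl{Removing mass.} Let $\ell$ be the smallest $k$ with $q(\Omega_k)\leq4\varepsilon_k$; it exists since $\varepsilon_L=1$. Let $\ell'=\max\{\ell-1,0\}$. Choose $\rho\in(M^{-1}\Z)^\Omega$ such that
\[ 0\leq\rho\leq q,\qquad\rho=q\ \text{on }\Omega_\ell,\qquad\rho=0\ \text{outside }\Omega_{\ell'},\]
and, if $\ell\geq1$, such that $2\varepsilon_\ell\leq\rho(\Omega)\leq4\varepsilon_\ell$. This is possible because then $q(\Omega_{\ell-1})>2\varepsilon_\ell$. In all cases $\rho(\Omega)\leq8\varepsilon_{\ell'}$. Put $z=q-\rho$. This vector vanishes on $\Omega_\ell$, hence on $\Omega_L$.

\item[2)] \textsl{Shifting the leaders.} Consider each $k<L$ such that $z$ does not vanish on $\Omega_k\setminus\Omega_{k+1}$; necessarily $k<\ell$. The \textsl{leader} $i_k$ of level $k$ is a maximizer of $z$ on this set. Let $v$ be the number of earlier stages at which this coordinate was the leader of level $k$. Define $p(i_k)$ as the smallest point of
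\[ \nu_k(i_k)\gamma_k+v\,\frac{\varepsilon_k}{m_k}+\varepsilon_k\Z\]
that is at least $z(i_k)+\rho(\Omega)/K$. Let $u_k\in[0,\varepsilon_k)$ be the difference between these two numbers.

\item[3)] \textsl{Spreading the remainder.} Let $A\leq L$ be the number of leaders. For every other coordinate, put
\[ p(i)=z(i)+s,\qquad\text{where}\quad s=\frac{\rho(\Omega)}K-\frac{\sum_ku_k}{K-A}.\]

\item[4)] \textsl{Updating the loads.} Add $\rho/(8\varepsilon_{\ell'})$ to $w_{\ell'}$, and add $1$ to $w_k(i_k)$ for each leader $i_k$.
\end{itemize}

The coordinates of $p$ sum to one. If there is a leader, then $\ell\geq1$ and $\sum_ku_k\leq\varepsilon_\ell\leq\rho(\Omega)/2$. Moreover $K-A\geq K/2$, since $K>2^L\geq2L$. Therefore
\[ 0\leq s\leq\rho(\Omega)/K\qquad\text{and}\qquad p\in\Delta.\]
The numbers $z(i)$, $p(i_k)$ and $(K-A)s$ are multiples of $1/M$ in $[0,1]$. So $s$ and all the coordinates of $p$ belong to a fixed set $V$ with $|V|\leq(M+1)^2(L+1)$. In particular $\log|V|\lesssim\log N$.

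\subsubsection{Two deterministic estimates}

The first lemma bounds the cost of rounding. Absolute values are taken coordinatewise.

\begin{lemma}\label{LM:Move}
Along every sequence, $\big\|\sum_{t\leq N}|p_t-q_t|\big\|_r\lesssim N\,2^{-L}D^{-a}$.
\end{lemma}
\textbf{Proof:} At each stage,
\[ |p-q|\leq\rho+\frac{\rho(\Omega)}K\one+\sum_k\varepsilon_ke_{i_k}.\]
Sum this over the stages and let $w_k$ denote the final loads. The first terms add up to at most $8\sum_k\varepsilon_kw_k$. The sum of the second terms is obtained from the sum of the first ones by averaging the coordinates, which does not increase the $\ell_r$-norm. The third terms add up to at most $\sum_k\varepsilon_kw_k$. So the norm to be bounded is at most $17\sum_k\varepsilon_k\|w_k\|_r$.

A load $w_k(i)$ only increases while $i\in\Omega_k$, so $\|w_k\|_\infty\leq m_k+2\leq3m_k$. Together with $\|w_k\|_1\leq2N$, this gives $\|w_k\|_r\leq3ND_k^{-a}$. Finally $\varepsilon_kD_k^{-a}\leq2^{-k/2}\,2^{-L}D^{-a}$, because $a\geq1/2$. \qed

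The second lemma describes what is gained.

\begin{lemma}\label{LM:Count}
Fix $k<L$ and consider the stages $t$ that have a leader $i_{t,k}$ of level $k$. Let $y_t=p_t(i_{t,k})$. For all $u,\lambda>0$ and $c\in\Delta$,
\[ \big|\{t:y_t\leq u\}\big|\leq\frac{32Nu}{\varepsilon_k}\quad\text{and}\quad
\big|\{t:\lambda<y_t\leq\lambda+c(i_{t,k})\}\big|\leq\frac N{D_k\varepsilon_k}+9\sqrt{\frac N{\varepsilon_k}}.\]
\end{lemma}
\textbf{Proof:} In step 2), $v\leq w_k(i_k)<m_k$. Modulo $\varepsilon_k=32N\gamma_k$, the number $y_t$ equals $(\nu_k(i_k)+4D_{k+1}v)\gamma_k$. The integer in parentheses lies in $[0,32N)$, and it is different at different stages. So the $y_t$ are distinct positive multiples of $\gamma_k$, which proves the first bound.

For a fixed leader $i$, the $y_t$ are distinct points of a lattice with spacing $\varepsilon_k/m_k$. Hence $i$ contributes at most $1+c(i)m_k/\varepsilon_k$ stages to the second set. If $J$ coordinates contribute, that set has at most $J+m_k/\varepsilon_k$ elements. Choose one stage for each of these coordinates. The corresponding $y_t$ are distinct multiples of $\gamma_k$ above $\lambda$, so
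\[ 1\geq\sum c(i_{t,k})\geq\sum(y_t-\lambda)\geq\gamma_k\frac{J(J-1)}2.\]
Thus $J\leq1+\sqrt{2/\gamma_k}\leq9\sqrt{N/\varepsilon_k}$. \qed

\subsection{From balls to finitely many rules}

A stage is \textsl{$k$-flat} if $z$ vanishes on $\Omega_k$. At such a stage, $p(i)=s$ for all $i\in\Omega_k$. Every stage is $L$-flat.

Given a ball $F=B(c,\lambda)$, let $f_t=\one\{p_t\in F\}$ and, for $0\leq k\leq L$,
\[ f_t^k=\begin{cases}
f_t&\text{if stage $t$ is $k$-flat,}\\
f_t\,\one\{\lambda>1/D_k\}\,\one\{p_t(i)\leq\lambda\text{ for all }i\in\Omega_k\}&\text{otherwise.}
\end{cases}\]
In particular $f^L=f$. We show that $f^k$ is close to $f$ and that it has a short description.

\begin{lemma}\label{LM:Close}
Along every sequence and for every ball, the number of stages with $f_t^k\neq f_t$ is at most
\[ N_k:=100\bigg(\frac N{D_k\varepsilon_k}+\sqrt{\frac N{\varepsilon_k}}\bigg).\]
\end{lemma}
\textbf{Proof:} Such a stage is not $k$-flat, and $p_t\in F$. There is at least one leader in $\Omega_k$, and all the leaders in $\Omega_k$ have level at least $k$. One of them maximizes $z$ over $\Omega_k$. Since leaders are raised above $z$ by at least $\rho(\Omega)/K\geq s$, the maximum of $p_t$ over $\Omega_k$ is also attained at a leader, say $i$, of some level $j\geq k$.

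If $p_t(i)>\lambda$, then $\lambda<p_t(i)\leq\lambda+c(i)$. Otherwise $f_t^k=0$ forces $\lambda\leq1/D_k$, so $p_t(i)\leq1/D_k$. By Lemma~\ref{LM:Count}, the number of such stages is at most
\[ \sum_{k\leq j<L}\bigg(\frac N{D_j\varepsilon_j}+9\sqrt{\frac N{\varepsilon_j}}+\frac{32N}{D_k\varepsilon_j}\bigg)\leq N_k.\]
\qed

\begin{lemma}\label{LM:Code}
For each $k$ there is a set $\cA_k$ of rules with values in $\{0,1\}$, with $\log|\cA_k|\lesssim D_k\log N$, that has the following property. For every sequence $q_1,\dots,q_N$ and every ball, some rule of $\cA_k$ outputs $f_1^k,\dots,f_N^k$ along this sequence.

If $L=0$, the same holds for the sequence $\one\{p_t\in F\}$ associated with any box $F$.
\end{lemma}
\textbf{Proof:} To avoid a factor $\log K$, give the coordinates \textsl{labels} $1,2,\dots$ in the order in which they leave $\Omega_L$. By \eqref{EQ:Param} and \eqref{EQ:Few}, at most $4N$ labels are used. Put $p_t[j]=p_t(i)$ if label $j$ was given to $i$ before stage $t$, and $p_t[j]=s_t$ if label $j$ has not been given yet. This is a function of $q_1,\dots,q_t$. If $i$ eventually receives label $j$, then $p_t(i)=p_t[j]$ at \textsl{all} stages, because every coordinate in $\Omega_L$ equals $s_t$.

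Fix the sequence and the ball, and write $F=\prod_iF_i$. Let $I$ consist of the coordinates that are outside $\Omega_k$ after stage $N$ and, if $\lambda>1/D_k$, also of the coordinates with $c(i)>\lambda$ that eventually receive a label. All the elements of $I$ receive labels, and $|I|\leq5D_k$. We record
\begin{itemize}
\item[--] the label of each $i\in I$, together with $F_i\cap V$;
\item[--] the intersections with $V$ of the three intervals
\[ J_1=\bigcap_{i\notin I}F_i,\qquad J_2=\bigcap_{i\notin I}[c(i)-\lambda,+\infty),\qquad J_3=[0,\lambda],\]
where an intersection over no index is $\R$;
\item[--] whether $\lambda>1/D_k$.
\end{itemize}
Intervals cut out at most $(|V|+1)^2$ subsets of $V$, so the logarithm of the number of possible records is $\lesssim D_k\log N$. It remains to compute $f_t^k$ from the record and $q_1,\dots,q_t$. This computation is the rule attached to the record.

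The conditions $p_t(i)\in F_i$ for $i\in I$ are checked through the labels. The coordinates outside $I$ stay in $\Omega_k$ throughout the play, and there are three cases.
\begin{itemize}
\item[--] The stage is $k$-flat. These coordinates then all equal $s_t$, and it remains to check that $s_t\in J_1$.
\item[--] The stage is not $k$-flat and $\lambda\leq1/D_k$. The output is $0$.
\item[--] The stage is not $k$-flat and $\lambda>1/D_k$. We check that $p_t(i)\in J_3$ for all $i\in\Omega_k$, which implies the upper constraints outside $I$. The lower constraint of $i\notin I$ is void if $c(i)\leq\lambda$. If $c(i)>\lambda$, then $i$ never receives a label, so $p_t(i)=s_t$. Since $s_t\geq0$, the lower constraints outside $I$ hold if and only if $s_t\in J_2$.
\end{itemize}
If $L=0$ and $F$ is a box, let $I$ be the final complement of $\Omega_0$. Only the first case occurs, and it uses nothing but the product form of $F$. \qed

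\begin{proposition}\label{PR:Horizon}
Under \eqref{EQ:Param}, the player has a strategy such that, for all $n\leq N$ and all $F\in\cB$,
\[ \Big\|\sum_{t\leq n}\one\{p_t\in F\}(\omega_t-p_t)\Big\|_r\lesssim N2^{-L}D^{-a}+\Big(1+\frac Z{\log N}\Big)\sqrt{DN\log N},\]
where $\P(Z>u)\leq e^{-u}$ against every strategy of Nature. If $L=0$, this holds for all $F\in\cR$.
\end{proposition}
\textbf{Proof:} Let $H_k=C_0D_k\log N$. We apply Proposition~\ref{PR:Rules} to the following rules:
\begin{itemize}
\item[--] the rules of $\cA_0$, with budget $N$ and $H_\alpha=H_0$;
\item[--] for each $k<L$, all the differences between a rule of $\cA_{k+1}$ and a rule of $\cA_k$, set to zero after $\lfloor2N_k\rfloor$ nonzero outputs, with $H_\alpha=H_k$.
\end{itemize}
By Lemma~\ref{LM:Code}, $\sum_\alpha e^{-H_\alpha}\leq1$ if the universal constant $C_0\geq1$ is large enough. The player announces the roundings $p_t$ of the resulting forecasts $q_t$. For any ball,
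\[ \sum_{t\leq n}f_t(\omega_t-p_t)=\sum_{t\leq n}f_t(q_t-p_t)+\sum_{t\leq n}f_t^0(\omega_t-q_t)+\sum_{k<L}\sum_{t\leq n}(f_t^{k+1}-f_t^k)(\omega_t-q_t).\]
Lemma~\ref{LM:Move} bounds the first sum. We bound the others in the Euclidean norm, which dominates the $\ell_r$-norm. Let $\Lambda=1+Z/\log N$. The second sum has norm $\lesssim\Lambda\sqrt{DN\log N}$.

By Lemma~\ref{LM:Close}, $f^{k+1}-f^k$ has at most $N_k+N_{k+1}\leq2N_k$ nonzero terms, so it is the output of one of our rules. The corresponding sum thus has norm
\[ \lesssim\min\Big\{N_k,\ \Lambda\sqrt{N_kD_k\log N}\Big\}\lesssim\Lambda\sqrt{\frac{N\log N}{\varepsilon_k}}.\]
For the last inequality, use the second entry of the minimum when $N/(D_k\varepsilon_k)\geq\sqrt{N/\varepsilon_k}$, and the first entry otherwise. We conclude with $\sum_k\varepsilon_k^{-1/2}\lesssim2^{L/2}\leq\sqrt D$. If $L=0$, only the first two sums are present, and the argument applies to boxes. \qed

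\subsection{Proof of the upper bounds}\label{SE:Doubling}

\textbf{Proof of point i) of Theorems~\ref{TH:Balls} and~\ref{TH:Boxes}:} For balls, let $\beta=\beta_r$, let $D$ be the largest power of two not exceeding $(N/\log N)^{1/(3+2a)}$, and let $L=\log D$. Then $8^LD=D^4\leq N$, because $3+2a\geq4$. For boxes, where $a=1$, let $\beta=1/3$, let $D$ be the largest power of two not exceeding $(N/\log N)^{1/3}$, and let $L=0$. In both cases, the three quantities
\[ N2^{-L}D^{-a},\qquad\sqrt{DN\log N},\qquad N\Big(\frac{\log N}N\Big)^\beta\]
agree up to universal factors.

If $K>D$, the player uses Proposition~\ref{PR:Horizon}. If $K\leq D$, he announces $p_t=q_t$ and proceeds as in~\cite{Per}: he applies Proposition~\ref{PR:Rules} to the indicators of the at most $(M+2)^{2K}$ subsets of $Q$ cut out by boxes, with $H_\alpha$ of order $K\log N$. In both cases, at all stages up to $N$, the cumulative error on every tested set is
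\[ \lesssim\Big(1+\frac Z{\log N}\Big)\sqrt{\min\{K,D\}N\log N}\lesssim\Big(1+\frac Z{\log N}\Big)N\psi_N(\beta).\]

Now restart this strategy on consecutive blocks of lengths $2^h$, $h\geq1$. Let $Z_h$ be the variable of block $h$, and $Z^*=\sup_hZ_h/h$. Then $\P(Z^*>u)\leq1/(e^u-1)$, so $\E[Z^*]\leq2$. The blocks that have begun by stage $n$ have length at most $n+1$, and $\sqrt n\,\psi_n(\beta)$ is nondecreasing in $n$. So the cumulative error at any stage $n\geq2$ is
\[ \lesssim(1+Z^*)\sum_{h:\,2^h\leq n+1}2^h\psi_{2^h}(\beta)\lesssim(1+Z^*)\,n\,\psi_n(\beta).\]
\qed

\section{Optimality of the rates}\label{SE:Lower}

In this section $\cF$ is $\cB$ or $\cR$, $v_n=v_n^r(\cF)$, and $\Err_t=t\,\Cal_t^r(\cF)$ is the cumulative score. Note that $\Err_t\leq\Err_{t-1}+2$.

\subsection{A strategy of Nature}

\subsubsection{Early stopping}

\begin{lemma}\label{LM:Stop}
After any history of length $T\leq n$, Nature can ensure that $\Err_n\geq\Err_T$. Consequently $nv_n$ is nondecreasing in $n$, and $nv_n\geq1/2$.
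\end{lemma}
\textbf{Proof:} The supremum defining $\Err_T$ ranges over finitely many values. So there are a set $F\in\cF$ and a vector $y$ of dual norm one such that $\Err_T=\sum_{t\leq T}\one\{p_t\in F\}\langle y,\omega_t-p_t\rangle$. If Nature then repeats an outcome maximizing $y(i)$, all the later terms of this sum are nonnegative. Finally, a fair coin between two outcomes gives $\E[\Err_1]\geq1/2$. \qed

\subsubsection{The outcome process}

Let $n=dm$ for integers $d$ and $m$, and cut the stages into $d$ consecutive blocks of length $m$. The block of stage $t$ is denoted by $b(t)$. Assume that $K\geq2d+2$. Single out an outcome $0$ and $2d$ other outcomes $(b,+)$ and $(b,-)$, for $1\leq b\leq d$. The remaining outcomes are called \textsl{unused}.

Nature privately draws independent uniform $x_b\in\{(b,+),(b,-)\}$. We denote by $x_b'$ the other element of the pair. At each stage of block $b$, she plays $0$ or $x_b$ according to a fresh fair coin. In this section, $q_t=(e_0+e_{x_{b(t)}})/2$ denotes the conditional expectation of $\omega_t$ given $x_1,\dots,x_d$, the past and $p_t$. Set
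\[ \theta=\frac{\sqrt{dn}}{200},\qquad\Theta=2\theta.\]
Let $T$ be the first stage at which $\Err_t\geq\theta$, and $T=n$ if there is none. After stage $T$, Nature follows Lemma~\ref{LM:Stop}. Our aim is to prove that
\begin{equation}\label{EQ:Goal}
nv_n\geq\theta/4
\end{equation}
when $d$ is not too large. By Lemma~\ref{LM:Stop} we may assume that $\theta\geq2$, and then
\[ \Err_t\leq\Theta\qquad\text{for all }t\leq T.\]
We fix any strategy of the player and use the abbreviation $\tot{X_t}=\E\big[\sum_{t\leq T}X_t\big]$.

\begin{lemma}\label{LM:Honest}
One has $\tot{|p_t(0)-\frac12|}\leq3\Theta$ and $\tot{|p_t(x_{b(t)})-\frac12|}\leq6d\Theta$.
\end{lemma}
\textbf{Proof:} Within $\Delta$, the ball $B(e_i,1/2)$ is the set $\{p(i)\geq1/2\}$, and $B(e_i,1)$ is the whole simplex. Let $\chi_i(p)=2\cdot\one\{p(i)\geq1/2\}-1$. For all $i$ and all $u\leq T$,
\[ \Big|\sum_{t\leq u}\chi_i(p_t)\big(p_t(i)-\omega_t(i)\big)\Big|\leq3\Theta.\]
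Taking $i=0$, $u=T$ and expectations gives the first bound. For $i=x_b$, the sum over the stages $t\leq T$ of block $b$ is a difference of two such sums, so it is at most $6\Theta$. Taking expectations and summing over $b$ gives the second bound. \qed

The next lemma says that the game cannot last long if the family $\cF$ separates the forecasts made in different blocks.

\begin{lemma}\label{LM:Noise}
Let $A_1,\dots,A_d:\Delta\to\{-1,0,1\}$ have disjoint supports. Suppose that, for every $\eta\in\{\pm1\}^d$, there are $F,F'\in\cF\cup\{\emptyset\}$ with $\sum_b\eta_bA_b=\one_F-\one_{F'}$ on $\Delta$. Then
\[ \tot{\one\{A_{b(t)}(p_t)\neq0\}}<n/2.\]
\end{lemma}
\textbf{Proof:} Let $Y_b=\sum_{t\leq T}A_b(p_t)(\omega_t(0)-\frac12)$. Choosing for $\eta_b$ the sign of $Y_b$ gives
\[ \sum_b|Y_b|\leq2\Theta+\sum_{t\leq T}\Big|p_t(0)-\frac12\Big|.\]
By Lemma~\ref{LM:Honest}, $\sum_b\E|Y_b|\leq5\Theta$.

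Let $U_b$ be the number of stages $t\leq T$ with $A_b(p_t)\neq0$. If the conclusion fails, then $\sum_b\E\min\{U_b,m\}\geq dm/2$. Lemma~\ref{LM:Walk} and the convexity of $x\mapsto x^{3/2}$ then give
\[ \sum_b\E|Y_b|\geq\frac{d\,(m/2)^{3/2}}{2\sqrt3\,m}\geq\frac{\sqrt{dn}}{10}=10\Theta,\]
a contradiction. \qed

\subsection{Separating the blocks}

For $u$ and $\delta>0$ such that $u-\delta\geq1/3$, call $I_u=(u-\delta,u+\delta]$ the \textsl{window} at $u$, and define
\[ A_b^u(p)=\one\{p(0)\geq1/3\}\Big(\one\{p(b,+)\in I_u\}-\one\{p(b,-)\in I_u\}\Big).\]
When $p(0)\geq1/3$, at most one other coordinate of $p$ exceeds $1/3$. We call it the \textsl{large coordinate}. In particular, $A_1^u,\dots,A_d^u$ have disjoint supports.

\begin{lemma}\label{LM:Windows}
For every $\eta\in\{\pm1\}^d$, the function $\sum_b\eta_bA_b^u$ is the difference of the indicators of two boxes. If $d\geq3$, $\delta=1/(12d)$ and $u\in[2/5,1/2]$, then $u-\delta\geq1/3$ and the two boxes can be taken in $\cB$.
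\end{lemma}
\textbf{Proof:} Let
\[ F_\eta=\big\{p:\ p(0)\geq1/3\ \text{and}\ p(b,\pm)\leq u\pm\eta_b\delta\ \text{for all }b\big\}.\]
By considering the position of the large coordinate, we get $\one_{F_\eta}-\one_{F_{-\eta}}=\sum_b\eta_bA_b^u$ on $\Delta$.

For the second claim, let $\mu=(2/3-u)/(2d-1)$ and $\lambda=u-\mu$. Then $\delta\leq\mu\leq4/75$, so $u-\delta\geq\lambda\geq1/3$. Define
\[ c(0)=\lambda+\frac13,\qquad c(b,\pm)=\mu\pm\eta_b\delta,\qquad c(i)=0\ \text{for unused }i.\]
The choice of $\mu$ gives $c\in\Delta$. Since $c(b,\pm)\leq\lambda$ and $c(0)+\lambda\geq1$, the ball $B(c,\lambda)$ coincides on $\Delta$ with $F_\eta\cap\{p(i)\leq\lambda\text{ for all unused }i\}$. The added condition does not depend on $\eta$, and it holds wherever some $A_b^u$ is nonzero. So the difference of the indicators is unchanged. \qed

From now on, $\delta=1/6$ for boxes. For balls, $d\geq3$ and $\delta=1/(12d)$. A stage $t$ is \textsl{missed} if $A_{b(t)}^{1/2}(p_t)=0$.

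\subsubsection{Missed stages for the supremum norm}

At a missed stage, $p_t(0)$ or $p_t(x_{b(t)})$ is at distance at least $\delta$ from $1/2$. Lemma~\ref{LM:Honest} and Markov's inequality give
\begin{equation}\label{EQ:MissSup}
\tot{\one\{t\text{ is missed}\}}\leq\frac{9d\Theta}\delta.
\end{equation}
This is enough when $r=\infty$.

\subsubsection{Missed stages for the other norms}

When $r<\infty$, we need to add up errors over different coordinates. The difficulty is that the player may underestimate $x_b$ during block $b$ and compensate later. However, the mass he withholds must go somewhere. It cannot go to future outcomes, which he does not know, so it goes to past ones, and a triangular test detects this.

\begin{lemma}\label{LM:MissR}
For balls and every $r\in[2,\infty]$, $\tot{\one\{t\text{ is missed}\}}\lesssim\Theta\,d^{1+a}\log^2d$.
\end{lemma}
\textbf{Proof:} We first bound the mass placed outside the outcomes of the past and current blocks,
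\[ \pi_t=1-p_t(0)-\sum_{j\leq b(t)}p_t(x_j).\]
Let $X=\{0,x_1,\dots,x_d\}$. All the outcomes up to stage $T$ belong to $X$, so H\"older's inequality gives
\[ \sum_{t\leq T}p_t(\Omega\setminus X)=\sum_{t\leq T}(\omega_t-p_t)(X)\leq(d+1)^a\Theta.\]
If $j>b(t)$, then $x_j$ is independent of $\one\{t\leq T\}p_t$. Hence $\one\{t\leq T\}p_t(x_j)$ and $\one\{t\leq T\}p_t(x_j')$ have the same expectation. Since the $x_j'$ are outside $X$, we obtain
\begin{equation}\label{EQ:Waste}
\tot{\pi_t}\leq2(d+1)^a\Theta.
\end{equation}

Next, let $u_k=1/2-2k\delta$ for $0\leq k\leq k^*:=\lfloor1/(20\delta)\rfloor$. Then $k^*\leq d$ and $u_k\in[2/5,1/2]$. The windows $I_{u_k}$ are disjoint and cover $(9/20,1/2+\delta]$. Let $\widetilde A_b^k=\pm A_b^{u_k}$, where the sign is the one in $x_b=(b,\pm)$, and define the matrices
\[ G^k(b,j)=\sum_{t\leq T}\widetilde A_b^k(p_t)\big(p_t(x_j)-\omega_t(x_j)\big).\]
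By Lemma~\ref{LM:Windows} and H\"older's inequality, $\sum_{b,j}\eta_b\zeta_jG^k(b,j)\leq2\Theta d^a$ for all $\eta,\zeta\in\{\pm1\}^d$. Lemma~\ref{LM:Triangle} then gives $\sum_{j<b}G^k(b,j)\leq2\Theta d^a\lceil\log d\rceil$. We divide by $k$, sum over $1\leq k\leq k^*$ and take expectations:
\begin{equation}\label{EQ:Gamma}
\tot{\Gamma_t}\lesssim\Theta d^a\log^2d,\quad\text{where}\quad\Gamma_t=\sum_{k=1}^{k^*}\frac1k\sum_b\widetilde A_b^k(p_t)\sum_{j<b}\big(p_t(x_j)-q_t(x_j)\big).
\end{equation}

Let $E_t$ be the event that $p_t(0)\geq1/3$ and $p_t(x_{b(t)})\in I_{u_k}$ for some $1\leq k\leq k^*$. We claim that
\begin{equation}\label{EQ:Claim}
\Gamma_t\geq\delta\,\one_{E_t}-\big|p_t(0)-\tfrac12\big|-3\pi_t.
\end{equation}
At most one pair $(k,b)$ with $k\geq1$ has $\widetilde A_b^k(p_t)\neq0$. If there is none, then $\Gamma_t=0$ and $E_t$ fails. Otherwise there are three cases.
\begin{itemize}
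\item[--] The large coordinate is $x_{b(t)}$, so $E_t$ holds. Then
\[ k\Gamma_t=\sum_{j<b(t)}p_t(x_j)=1-p_t(0)-p_t(x_{b(t)})-\pi_t\geq(2k-1)\delta-\big|p_t(0)-\tfrac12\big|-\pi_t.\]
\item[--] It is $x_b$ for some $b<b(t)$. Then $E_t$ fails and $q_t(x_j)=0$ for $j<b$, so $\Gamma_t\geq0$.
\item[--] It is some $x_b'$, or $x_b$ for some $b>b(t)$. Then $E_t$ fails, $\pi_t>1/3$ and $\Gamma_t\geq-1$.
\end{itemize}
This proves \eqref{EQ:Claim}. Combining it with \eqref{EQ:Waste}, \eqref{EQ:Gamma} and Lemma~\ref{LM:Honest} gives $\tot{\one_{E_t}}\lesssim\Theta d^{1+a}\log^2d$.

Finally, consider a missed stage at which $E_t$ fails. Then $p_t(x_{b(t)})\leq9/20$, or $p_t(x_{b(t)})>1/2+\delta$, or $p_t(0)<1/3$. In the last two cases $|p_t(0)-1/2|\geq\delta$. By Lemma~\ref{LM:Honest}, the expected number of such stages up to $T$ is at most $120d\Theta+36d\Theta$. \qed

\subsection{Proof of the lower bounds}

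\textbf{Proof of point ii) of Theorems~\ref{TH:Balls} and~\ref{TH:Boxes}:} First take $d=1$, with $x_1$ a fixed outcome other than $0$. Lemmas~\ref{LM:Honest} and~\ref{LM:Noise} then only require $K\geq2$. With $A_1\equiv1$ they give $\E[T]<n/2$, so $\P(T<n)\geq1/2$. Since $\Err_n\geq\theta$ on this event, \eqref{EQ:Goal} holds. Hence
\begin{equation}\label{EQ:Root}
v_n\gtrsim n^{-1/2}\qquad\text{for all $K\geq2$ and all $n$.}
\end{equation}

Now let $d\geq3$ divide $n$, with $K\geq2d+2$. Recall that $\Theta=\sqrt{dn}/100$. By \eqref{EQ:MissSup} and Lemma~\ref{LM:MissR}, there is a universal $\kappa\in(0,1)$ such that the expected number of missed stages up to $T$ is at most $n/4$, provided that
\begin{equation}\label{EQ:Cond}
\begin{cases}
d^3\leq\kappa n&\text{for boxes and }r=\infty,\\
d^5\leq\kappa n&\text{for balls and }r=\infty,\\
d^{3+2a}\log^4d\leq\kappa n&\text{for balls and any }r.
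\end{cases}
\end{equation}
By Lemmas~\ref{LM:Noise} and~\ref{LM:Windows}, the expected number of the other stages up to $T$ is less than $n/2$. So $\E[T]\leq3n/4$ and $\P(T<n)\geq1/4$. This proves \eqref{EQ:Goal}, that is, $v_n\gtrsim\sqrt{d/n}$. If $d$ does not divide $n$, we apply this at the horizon $d\lfloor n/d\rfloor\geq n/2$ and use Lemma~\ref{LM:Stop}. The conclusion is the same after halving $\kappa$.

In the three cases of \eqref{EQ:Cond}, let $d^*$ be a sufficiently small universal multiple of $n^{1/3}$, $n^{1/5}$ and $(n/\log^4n)^{1/(3+2a)}$ respectively. Take $d=\lfloor\min\{d^*,(K-2)/2\}\rfloor$. Using the previous paragraph if $d\geq3$, and \eqref{EQ:Root} otherwise, we get
\[ v_n\gtrsim\sqrt{\frac{\min\{K,d^*\}}n}.\]
The quantity $\sqrt{d^*/n}$ is of order $n^{-1/3}$, $n^{-2/5}$ and $n^{-\beta_r}(\log n)^{-2/(3+2a)}$ respectively, and $2/(3+2a)\leq1/2$. \qed

\begin{remark}
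In~\cite{Per}, the simplex is represented in $\R^{K-1}$ by dropping one coordinate. That coordinate is then neither constrained by the balls nor counted in the norm. Both theorems also hold under this convention. For the upper bounds, remove the dropped coordinate from all the sets $\Omega_k$ before the first stage; \eqref{EQ:Few} remains true, since $1+\frac{16}7D_k\leq4D_k$. For the lower bounds, let it be an unused outcome, or the outcome $x_1$ in the proof of \eqref{EQ:Root}, where only coordinate $0$ is tested.
\end{remark}

\section{Appendix}

\subsection{A probability lemma}

\begin{lemma}\label{LM:Walk}
Let $Y=\sum_{t\leq n}A_t\xi_t$, where, for some filtration, $A_t\in\{-1,0,1\}$ is predictable and $\xi_t$ is adapted and conditionally uniform on $\{\pm1/2\}$. Let $U$ be the number of nonzero $A_t$. For every integer $m\geq1$,
\[ \E|Y|\geq\frac{(\E\min\{U,m\})^{3/2}}{2\sqrt3\,m}.\]
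\end{lemma}
\textbf{Proof:} Let $Y'$ be the sum stopped after $m$ nonzero terms. By optional stopping, $\E|Y|\geq\E|Y'|$ and $\E[(Y')^2]=\frac14\E\min\{U,m\}$. Completing $Y'$ with fresh coins yields a walk of exactly $m$ independent steps $\pm1/2$, so Jensen's inequality gives $\E[(Y')^4]\leq3m^2/16$. The result follows from H\"older's inequality, $\E[(Y')^2]\leq(\E|Y'|)^{2/3}(\E[(Y')^4])^{1/3}$. \qed

\subsection{A matrix lemma}

The following estimate on triangular truncation is classical; see Kwapie\'n \& Pe{\l}czy\'nski~\cite{KP}.

\begin{lemma}\label{LM:Triangle}
Let $G$ be a $d\times d$ matrix such that $\sum_{b,j}\eta_b\zeta_jG(b,j)\leq g$ for all $\eta,\zeta\in\{\pm1\}^d$. Then $\sum_{j<b}G(b,j)\leq g\lceil\log d\rceil$.
\end{lemma}
\textbf{Proof:} By bilinearity, the assumption extends to $\eta,\zeta\in[-1,1]^d$. Sort the pairs $j<b$ into $\lceil\log d\rceil$ classes, according to the most significant binary digit in which $j-1$ and $b-1$ differ. Each class is a union of rectangles, no two of which share a row or a column. Draw an independent uniform sign for each rectangle of a class. Give this sign to $\eta$ on the rows of the rectangle and to $\zeta$ on its columns, and put zeros elsewhere. The expectation of $\sum\eta_b\zeta_jG(b,j)$ is the sum of $G$ over the class, which is therefore at most $g$. \qed

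\end{document}
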